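# Global AUPRC Maximization in Fully Polynomial Time for Imbalanced Gaussian Data with Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic methods for maximizing the area under the precision-recall curve (AUPRC) come with increasingly fast rates, but these rates concern stationary points of a surrogate. They do not bound the AUPRC of the learned model. We study the true AUPRC of linear scorers with Gaussian features, arbitrary labels and any positive rate $p$. Suppose that the best linear scorer has AUPRC $\mathrm{OPT}\ge\max\{\alpha,2p\}$, where $\alpha>0$ is any fixed constant. We give an algorithm (GOAP) that reaches $\mathrm{OPT}-\epsilon$ from positive examples in time polynomial in the dimension $d$, in $1/\epsilon$ and in $\log(1/p)$. When $\mathrm{OPT}$ also exceeds an absolute constant below one, a stochastic gradient method (FGOAP) does so from $\tilde O(d/(p\epsilon))$ labeled examples, which is optimal up to logarithmic factors. Under the same assumptions, we prove that neither the error rate nor AUROC admits a fully polynomial statistical query algorithm. Thus, in this model, AUPRC is the easiest of the three metrics to optimize. The reason is a new inequality showing that independent noise in the scores strictly decreases AUPRC, at a rate that label structure hidden from low-order moments cannot offset.**

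***Index Terms*—AUPRC, imbalanced classification, global optimization, agnostic learning, statistical queries**

## I. Introduction

When positive examples are rare, a classifier can be very accurate and still find none of them. Models for such data are therefore often evaluated by the area under the precision-recall curve [1], [2]. For a linear scorer $x\mapsto u\cdot x$, this area is the population average precision

$$\mathrm{AP}(u)=\mathbb E\big[R_u(u\cdot x)\mid y=1\big],\qquad R_u(b)=\Pr(y=1\mid u\cdot x\ge b).\tag{1}$$

A random ranking has AP equal to the positive rate $p$, and a perfect ranking has AP equal to one.

Provable methods replace the indicators in the empirical version of (1) by a smooth loss. Qi et al. [3] found an $\epsilon$-stationary point of this surrogate in $O(\epsilon^{-5})$ iterations, and Wang et al. [4] in $O(\epsilon^{-4})$. Wu, Huang and Huang [5] used recursive momentum to obtain $O(\epsilon^{-3})$. They regard AUPRC as harder to optimize than the area under the ROC curve (AUROC), and their experiments on linear models compare direct AP maximization with error-rate training. This raises a basic question. Can the true AUPRC be maximized efficiently, and is it really harder than these two alternatives?

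The first difficulty is that (1) is not concave, and a stationary point of a surrogate carries no guarantee on its value. Experience with the error rate is discouraging. Even with Gaussian features, statistical query (SQ) algorithms need complexity $d^{\mathrm{poly}(1/\epsilon)}$ to come within $\epsilon$ of the best halfspace [6]–[8].

The second difficulty is the imbalance. Relabeling an $\epsilon p$ fraction of the data can change AP by order $\epsilon$. Using an additive-error learner at that accuracy puts $1/p$ into the exponent as well.

We show that the structure of AUPRC removes both difficulties. Our contributions, for Gaussian features and arbitrary labels, are as follows.

- We give a fully polynomial approximation scheme for the true AUPRC of linear scorers. It applies whenever the optimum is at least a fixed constant and at least twice the value of a random ranking. The exponent depends on neither $\epsilon$ nor $p$. To our knowledge, no earlier polynomial-time method has such a guarantee.
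- When the optimum is a sufficiently large constant, we show that suitably initialized stochastic gradient ascent reaches the global optimum from $\tilde O(d/\epsilon)$ positives. We prove a matching sample lower bound.
- We prove that the error rate and AUROC remain hard for SQ algorithms under the same assumptions, even if nonlinear outputs are allowed. We also show that neither of our two conditions on the optimum can be deleted in that model.

## II. Related Work

### A. AUROC Optimization

Suitable pairwise surrogates are consistent for AUROC over all measurable scorers [9]. This does not give optimality within the linear class, where exact optimization on arbitrary data is NP-hard [10]. McDermott et al. [11] explain how AUROC and AUPRC weight ranking mistakes differently. We separate the two metrics computationally.

### B. AUPRC Optimization

Earlier methods optimize structured hinge bounds [12] or smoothed ranks [3]–[5], and Wen et al. [13] study the generalization of stochastic surrogate methods. The guarantees in [3]–[5] cover general smooth models, including neural networks. Our setting is narrower, and our conclusion is global optimality for the metric itself.

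### C. Stochastic Compositional Optimization

The smoothed objective is a coupled compositional problem [14], for which improved variance reduction and debiasing methods are known [15], [16]. For nonconvex objectives, these also certify stationarity unless a condition such as the Polyak–Łojasiewicz inequality is assumed. We assume no such condition.

### D. Agnostic Learning Methods

Polynomial regression learns Gaussian halfspaces to additive error $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$ [17], [18], and proper versions exist [19], [20]. Localization gives constant-factor approximations in polynomial time [21], [22]. It also gives $(1+\eta)$-approximations [23], [19], recently for arbitrarily biased halfspaces [24]. In these schemes the exponent grows as the guarantee approaches the optimum.

We borrow several tools from this literature: Hermite influence matrices [19], localized means [22], random steps in directions found from moments [25], and hidden-direction lower bounds [26]. Our new ingredient is the noise inequality for AUPRC (Lemma 2). It lets a fixed number of moments suffice at every accuracy and every imbalance (Lemma 3).

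**TABLE I:** Representative guarantees. The first three rows count iterations for general smooth models. The others concern linear models with Gaussian features.

| Method | Objective | Guarantee | Complexity |
|---|---|---|---|
| SOAP [3] | AP surrogate | stationary point | $O(\epsilon^{-5})$ |
| MOAP [4] | AP surrogate | stationary point | $O(\epsilon^{-4})$ |
| ROAP [5] | AP surrogate | stationary point | $O(\epsilon^{-3})$ |
| [19] | error rate | optimum $+\,\epsilon$ | $d^{\mathrm{poly}(1/\epsilon)}$ |
| [24] | error rate | $(1+\eta)\,$optimum $+\,\epsilon$ | $(d/\eta)^{O(\eta^{-2})}\mathrm{poly}(1/\epsilon)$ |
| GOAP (Theorem 1) | true AUPRC | $\mathrm{OPT}-\epsilon$ | $\mathrm{poly}_\alpha(d,1/\epsilon,\log(1/p))$ |
| FGOAP (Theorem 2) | true AUPRC | $\mathrm{OPT}-\epsilon$ | $\tilde O(d/\epsilon)$ positives |

## III. The Proposed Method

**Notation:** Examples are $(x,y)\in\mathbb R^d\times\{1,-1\}$ with $d\ge2$. Let $Y=\mathbf I(y=1)$, $p=\mathbb EY>0$ and

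$$t=\sqrt{\log(e/p)},\qquad \mathrm{OPT}=\sup_{\|u\|=1}\mathrm{AP}(u).$$

We write $\mathbb E_+$ and $\Pr_+$ for conditioning on $y=1$. Given a unit vector $u$, put $a=u\cdot x$, $P_\perp=I-uu^\top$ and $x_\perp=P_\perp x$. The norm $\|\cdot\|_2$ is the $L^2$ norm, with functions of real variables evaluated at independent standard normals. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$ hides such a constant. The notation $\tilde O$ hides polylogarithmic factors in $1/p$ and $1/\epsilon$.

Let $\varphi$ and $Q$ be the standard normal density and upper tail. Put $h=\varphi/Q$ and $m(b)=h(b)-b$. We use the standard facts

$$m>0,\qquad h'=hm\in(0,1),\qquad h(b)\le1+b_+,\qquad h(b)^2\lesssim\log\frac e{Q(b)}\le3+b_+^2 .\tag{2}$$

Running times are in real arithmetic, with Gaussian sampling, evaluation of $\varphi,Q,Q^{-1}$, and polynomial-time eigendecomposition available.

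### A. Preliminaries

Let $x\sim N(0,I_d)$. A *profile* is a measurable $f:\mathbb R\to[0,1]$ with $\int f\varphi=p$. To a profile we associate

$$R(b)=\frac1{Q(b)}\int_b^\infty f\varphi,\qquad A(f)=\frac1p\int fR\varphi,\qquad G(b)=\int_{-\infty}^b hR .\tag{3}$$

A unit vector $u$ has profile $f_u(b)=\mathbb E[Y\mid u\cdot x=b]$, with associated functions $R_u$ and $G_u$, and $\mathrm{AP}(u)=A(f_u)$.

For an independent standard normal $\xi$, define $f^\rho(b)=\mathbb E f(\rho b+\sqrt{1-\rho^2}\,\xi)$. Then $f_u^\rho$ is the profile of the noisy score $\rho a+\sqrt{1-\rho^2}\,\xi$.

The role of the gradient of AP on the sphere is played by

$$g(u)=\mathbb E_+\big[h(a)R_u(a)\,x_\perp\big].\tag{4}$$

These quantities can be estimated from positives alone. Let $\hat S(b)$ be the fraction of a batch of $n$ positives that have $a\ge b$. Using a second, independent batch $x_1,\dots,x_n$ of positives, set

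$$\hat R=\min\Big\{1,\frac{p\hat S}Q\Big\},\qquad \widehat{\mathrm{AP}}=\frac p2+\frac{\|\hat R\|_2^2}{2p},\qquad \hat g=\frac1n\sum_{l=1}^n (h\hat R)(u\cdot x_l)\,P_\perp x_l .\tag{5}$$

The substitution $q=Q(b)$ makes $\|\hat R\|_2^2$ a sum of elementary integrals.

### B. Global Optimization of AP: GOAP

GOAP keeps a unit vector $u$ and a guess $\sigma$ for its distance to a maximizer. It takes a random step in the column space of a *direction matrix* $B(u,\sigma)$. Fix $\Lambda=C\alpha^{-1/2}$ and then $k=\lceil C\alpha^{-4}\rceil$, each with a sufficiently large constant.

*Fine scales: $\sigma t\le\Lambda$.* Let $H_i$ be the orthonormal Hermite polynomials [27]. Let $\mathbf H_j(x_\perp)$ be the symmetric tensor on $u^\perp$ with $\langle\mathbf H_j(x_\perp),v^{\otimes j}\rangle=H_j(v\cdot x)$ for all unit $v\perp u$. Define

$$B_{ij}=\sqrt p\;\mathbb E_+\big[H_i(a)\,\mathbf H_j(x_\perp)\big],\qquad 0\le i\le K=\lceil k/\sigma^4\rceil,\quad 1\le j\le k .\tag{6}$$

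The degree is large only in the single direction $u$. Flatten each $B_{ij}$ into a $d\times d^{j-1}$ matrix, and concatenate these into a matrix $B_{\rm H}$ with $d$ rows. Set

$$B(u,\sigma)=\Big[\frac{g(u)}{\sigma t^2},\;B_{\rm H}\Big].\tag{7}$$

*Coarse scales: $\sigma t>\Lambda$.* Let $b_1=Q^{-1}(2p/\alpha)$, which Appendix C shows is well defined and positive. Set

$$\Sigma=\mathbb E_+\big[\mathbf I(a\ge(1-\sigma^2)b_1)\,(x_\perp x_\perp^\top-2P_\perp)\big],\qquad B(u,\sigma)=\frac{\Sigma_+^{1/2}}{\sigma b_1},\tag{8}$$

where $\Sigma_+$ is the positive semidefinite part of $\Sigma$.

The estimate $\hat B$ uses $\hat g$ and replaces $\mathbb E_+$ in (6) and (8) by an average over $n$ fresh positives.

**Algorithm 1** GOAP

1. **Input:** $p,\alpha$, step parameter $\eta$, and integers $T,J,n$. Put $\sigma_i=\sqrt2\,(1-16\eta^2)^{i/2}$.
2. Repeat independently $J$ times:
   - Draw $u$ uniformly from the unit sphere.
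   - For $i=0,\dots,T-1$, compute $\hat B=\hat B(u,\sigma_i)$ and draw a standard Gaussian vector $\xi$. Put $\zeta=\hat B\xi/\|\hat B\|_F$ (zero if $\hat B=0$), and replace $u$ by the normalization of $u+\eta\sigma_i\zeta$.
   - Save $u$ as a candidate.
3. **Output:** the candidate with the largest $\widehat{\mathrm{AP}}$ on a fresh batch.

### C. A Fast Stochastic Gradient Algorithm: FGOAP

When OPT is large, higher moments and restarts are unnecessary. Localized means reach a neighborhood of the maximizer, and gradient ascent converges from there. Every estimate below uses fresh batches of $n$ positives.

**Algorithm 2** FGOAP

1. **Input:** $p$, constants $c_1,L,\eta$, and integers $T,n$. Put $b_0=Q^{-1}(p)$ and $\sigma=1/4$.
2. Let $u$ be the normalized empirical mean of the positives.
3. While $\sigma>c_1/t$:
   - Let $\hat\mu$ be the empirical mean of $\mathbf I(a\ge(1-\sigma^2)b_0-\sigma L)\,x_\perp$.
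   - Replace $u$ by the normalization of $u+\hat\mu/h(b_0)$, and halve $\sigma$.
4. Repeat $T$ times: replace $u$ by the normalization of $u+\eta\,\hat g(u)/t^2$.
5. **Output:** $u$.

### D. Convergence Analysis

**Assumption 1:** The features satisfy $x\sim N(0,I_d)$. The conditional law of $y$ given $x$ is arbitrary.

**Assumption 2:** $\mathrm{OPT}\ge\max\{\alpha,2p\}$ for a given $\alpha\in(0,1]$.

**Remark 1:** For imbalanced data with $p\le\alpha/2$, Assumption 2 says only that $\mathrm{OPT}\ge\alpha$. We take $p$ as known, but any known $p'\in[p/2,p]$ suffices for Theorem 1. Indeed, relabeling each positive with probability $1-p'/p$ preserves Assumption 1 and the law of the positives, and multiplies every AP by $p'/p$. One can therefore run GOAP with $p'$, $\alpha/2$ and $\epsilon/2$.

The first lemma is elementary. It says that AP is a convex quadratic function of the profile.

**Lemma 1:** For all profiles $f,\tilde f$, with $R$ and $G$ associated to $f$,

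$$A(f)=\frac p2+\frac{\|R\|_2^2}{2p},\qquad A(\tilde f)\ge A(f)+\frac1p\int(\tilde f-f)G\varphi .\tag{9}$$

**Lemma 2 (noise decreases AUPRC):** Let $\max\{\alpha,2p\}\le\gamma\le1$. Every profile with $A(f)\le\gamma$ satisfies

$$A(f^\rho)\le\gamma-c\min\{\alpha,\;\alpha^2t^2(1-\rho)\}\qquad(0\le\rho\le1).\tag{10}$$

No monotonicity or smoothness of $f$ is required.

**Lemma 3 (the optimum is visible at every scale):** Suppose Assumptions 1 and 2 hold, and let $w$ maximize AP on the unit sphere. Let $u$ be a unit vector with $0<\sigma/2\le\|u-w\|\le\sigma\le\sqrt2$, and put $v=P_\perp w/\|P_\perp w\|$. Then

$$\|B(u,\sigma)^\top v\|\ge c\alpha^2,\qquad\|B(u,\sigma)\|_F\le C.\tag{11}$$

The idea at fine scales is as follows. If $B$ does not detect $v$, then $v\cdot x$ behaves like independent noise up to degree $k$. By Lemma 2, such noise costs order $\alpha^2\sigma^2t^2$ in AP. Structure above degree $k$ can recover only $O(\sigma^2t^2/\sqrt k)$. The factor $\sigma^2t^2$ appears on both sides, so $k$ depends on $\alpha$ alone.

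**Theorem 1:** Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$. With $\eta=c\alpha^2$, $T=O(\alpha^{-4}\log(2t/\epsilon))$, $J=10\cdot13^T$ and a suitable $n$, GOAP outputs $u$ with $\mathrm{AP}(u)\ge\mathrm{OPT}-\epsilon$ with probability at least $0.9$. Its running time and its number of positive examples are at most

$$\left(\frac{d\log(e/p)}{\epsilon}\right)^{O(\alpha^{-4})}.$$

**Theorem 2:** There is an absolute constant $c_0>0$ such that the following holds under Assumption 1 and the promise $\mathrm{OPT}\ge\max\{1-c_0,2p\}$.

(a) Let $\epsilon\in(0,1)$. With suitable absolute constants $c_1,L,\eta$ and $T=O(\log(2/\epsilon))$, FGOAP outputs $u$ with $\mathrm{AP}(u)\ge\mathrm{OPT}-\epsilon$ with probability at least $0.9$. It uses $\tilde O(d/\epsilon)$ positives and $\tilde O(d^2/\epsilon)$ time.

(b) For $p\le1/4$ and $\epsilon\le c$, every algorithm that outputs a linear scorer with this guarantee needs $\Omega(d/(p\epsilon))$ labeled examples.

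**Remark 2:** Collecting one positive takes $1/p$ labeled examples on average, so the two parts of Theorem 2 match up to logarithmic factors. Also, GOAP with $\alpha=\epsilon$ achieves $\mathrm{OPT}-\max\{\epsilon,2p\}$ without Assumption 2, since any output meets this bound when that assumption fails.

## IV. Comparison with Error Rate and AUROC

We compare the three metrics through lower bounds. An SQ algorithm [28] submits functions of $(x,y)$ with values in $[-1,1]$ and receives their expectations up to a tolerance. This models methods that use the data through averages, such as gradient and moment methods.

Call a task *$k$-hard* if there is an $\epsilon>0$, independent of $d$, with the following property. For all large $d$, an SQ algorithm of tolerance $d^{-k}$ needs $\exp(\Omega(\sqrt d))$ queries to achieve additive error $\epsilon$ with probability $0.9$.

**Theorem 3:** Fix any integer $k\ge1$ and any $\beta\in(0,1/2)$. The following hold under Assumption 1.

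(a) For every $p\le1/4$, competing with the error rate of the best affine halfspace is $k$-hard. This holds even if $\mathrm{OPT}\ge1-\beta$ and any classifier may be output.

(b) For every sufficiently small $p$, competing with the AUROC of the best linear scorer is $k$-hard. This holds even if $\mathrm{OPT}\ge1-\beta$ and any scorer may be output.

(c) Maximizing AP over linear scorers is $k$-hard for $p=1/2$ and $\mathrm{OPT}>1/2$. It is also $k$-hard under the promise $\mathrm{OPT}\ge2p$, for some $p$ depending on $k$.

Here OPT always denotes the optimal AP. Taking $\beta\le c_0$ in (a) and (b) gives instances on which FGOAP maximizes AUPRC in time nearly linear in its input. Yet no SQ algorithm of complexity $F(\epsilon,p)\,d^{O(1)}$, for any function $F$, optimizes either of the other metrics on this class.

Part (c) shows that, for SQ algorithms, the comparison with $p$ in Assumption 2 cannot be deleted and the exponent must depend on $\alpha$.

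## V. Conclusion

With Gaussian features and arbitrary labels, the true AUPRC of linear scorers can be maximized in fully polynomial time once its optimum is at least a fixed constant and twice the random baseline. The error rate and AUROC admit no such SQ algorithm. The results are theoretical, and we have not optimized the constants, the exponent $O(\alpha^{-4})$ or the factor $2$. Non-Gaussian features and nonlinear scorers remain open.

## Appendix

### A. Proof of Lemma 1 and Basic Estimates

From (3) we have

$$(QR)'=-f\varphi,\qquad R'=h(R-f),\qquad 0\le R\le\min\{1,p/Q\},\qquad 0\le G\le\log(1/Q).$$

Integration by parts gives

$$\int fR\varphi=-\int\frac{((QR)^2)'}{2Q}=\frac{p^2}2+\frac{\|R\|_2^2}2,\qquad\int\tilde fG\varphi=\int Q\tilde R\,G'=\int\tilde RR\varphi .$$

This proves the identity in (9). It also shows that the two sides of the inequality in (9) differ by $\|\tilde R-R\|_2^2/(2p)\ge0$. ∎

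*Norm bounds.* Let $b$ be standard normal, and let $q\in[0,1]$ be any random variable with $\mathbb Eq\le2p$. Split at $|b|=2t$, and use Cauchy–Schwarz and $2Q(2t)\le e^{-2t^2}$ on the tail. This gives

$$\mathbb E[q(1+|b|)^j]\lesssim pt^j\qquad(0\le j\le4).\tag{12}$$

Since $A(f)\le1$, we have $\|R\|_2^2\le2p$. Also $G''=h^2(R-f)+h'R$. Applying (12) to $R^2$ and $f^2$ yields

$$\|G'\|_2\lesssim t\sqrt p,\qquad\|bG'(b)\|_2+\|G''\|_2\lesssim t^2\sqrt p .\tag{13}$$

We repeatedly use the Cauchy–Schwarz bound $\mathbb E_+|X|\le\|X\|_2/\sqrt p$.

*Behavior near a maximizer.* For orthonormal $u,v$, put $u_\theta=u\cos\theta+v\sin\theta$, $a_\theta=u_\theta\cdot x$ and $z_\theta=\partial_\theta a_\theta$. The variables $a_\theta,z_\theta$ are independent standard normals, and $\partial_\theta z_\theta=-a_\theta$. By (13),

$$\big|\partial_\theta^2\,\mathbb E_+G_u(a_\theta)\big|=\big|\mathbb E_+[G_u''(a_\theta)z_\theta^2-G_u'(a_\theta)a_\theta]\big|\lesssim t^2 .$$

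Lemma 1 therefore implies, for all real $\theta$,

$$\mathrm{AP}(u_\theta)\ge\mathrm{AP}(u)+\theta\,g(u)\cdot v-Ct^2\theta^2 .\tag{14}$$

As $|g(u)\cdot v|\lesssim t$, AP is Lipschitz and has a maximizer $w$. By (14), $g(w)=0$. Applying (14) at $w$ gives the first bound below. Optimizing $v$ and $\theta$ in (14) at $u$ gives $\|g(u)\|^2\lesssim t^2(\mathrm{OPT}-\mathrm{AP}(u))$, and hence the second:

$$\mathrm{OPT}-\mathrm{AP}(u)\lesssim t^2\|u-w\|^2,\qquad\|g(u)\|\lesssim t^2\|u-w\| .\tag{15}$$

*Stability of $G'$.* Let $\mu_\psi(b)=\mathbb E[Yz_\psi\mid a_\psi=b]$. Cauchy–Schwarz gives $\mu_\psi^2\le f_{u_\psi}\le1$. For a smooth compactly supported $\chi$,

$$\int\chi\,Q\,(R_{u_\theta}-R_u)=\mathbb E\Big[Y\int_{a_0}^{a_\theta}\chi\Big]=\int_0^\theta\mathbb E[Y\chi(a_\psi)z_\psi]\,d\psi .$$

Thus, almost everywhere,

$$R_{u_\theta}-R_u=h\int_0^\theta\mu_\psi\,d\psi .\tag{16}$$

For $\theta\ge0$, (12) and (16) give $\|G'_{u_\theta}-G'_u\|_2\lesssim\theta t^2\sqrt p$. Moreover, $G'(a_\theta)-G'(a_0)=\int_0^\theta G''(a_\psi)z_\psi\,d\psi$ has norm at most $\theta\|G''\|_2$. Together these yield

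$$\|G'_{u_\theta}(a_\theta)-G_u'(a_0)\|_2\lesssim\theta t^2\sqrt p .\tag{17}$$

### B. Proof of Lemma 2

The case $\rho=0$ holds because $A(f^0)=p\le\gamma/2$. Otherwise write $\rho=e^{-\tau}$ and $A_\tau=A(f^\rho)$. This function is continuous on $[0,\infty)$. In the calculation below, $f$ and $R$ denote the profile and precision at time $\tau>0$, and $N=\|R\|_2^2$.

*Step 1: the derivative.* For $\tau>0$, the profile is smooth with bounded derivatives and solves the Ornstein–Uhlenbeck equation $\partial_\tau f=(\varphi f')'/\varphi$. Hence $\partial_\tau R=-hf'$. All functions multiplying $\varphi$ below have polynomial growth, so boundary terms vanish. Using $(h\varphi)'=(m-b)h\varphi$ and $hf=hR-R'$,

$$p\,\partial_\tau A_\tau=-\int Rhf'\varphi=\int(hR-R')\big(R'+(m-b)R\big)\varphi .$$

Now $h-(m-b)=2b$ and $h(m-b)=m^2-b^2$, while

$$\int2bRR'\varphi=\int(b^2-1)R^2\varphi .\tag{18}$$

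Expanding the product therefore gives

$$p\,\partial_\tau A_\tau=-\|R'\|_2^2-N+\int m^2R^2\varphi .\tag{19}$$

*Step 2: the positive term.* We claim that

$$\int m^2R^2\varphi\le\frac2\pi N+p^2 .\tag{20}$$

By (2), $m$ is positive and decreasing, and $m(0)^2=2/\pi$. Since $R\le p/Q$,

$$\int\Big(m^2-\frac2\pi\Big)R^2\varphi\le\frac{p^2}2\,\mathbb E\Big[\Big(m(b)^2-\frac2\pi\Big)Q(b)^{-2}\,\Big|\,b<0\Big].$$

The first factor in the expectation decreases and the second increases. By Chebyshev's integral inequality, the expectation is at most the product of their conditional means. The identities $(Q-\varphi m)'=-m^2\varphi$ and $(1/Q)'=\varphi/Q^2$ show that these means are $1$ and $2$. This proves (20).

*Step 3: the rate of decrease.* Suppose $A_\tau\ge0.975\gamma$. Then $N=2pA_\tau-p^2\ge1.45\,p\gamma$, so $N\ge2.9p^2$ and $N\ge p\alpha$. Since $2/\pi+1/2.9<0.99$, (19) and (20) give

$$-p\,\partial_\tau A_\tau\ge\|R'\|_2^2+N/100 .$$

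Expanding $\|R'-bR/2\|_2^2\ge0$ with (18) shows that $\|bR\|_2^2\le4\|R'\|_2^2+2N$. With (2), we obtain

$$-p\,\partial_\tau A_\tau\ge c\int R^2\log(e/Q)\,\varphi .$$

Choose $b_*$ with $Q(b_*)=2p^2/N<1$. Then $\int_{-\infty}^{b_*}R^2\varphi\le p^2/Q(b_*)=N/2$, so at least half of $N$ comes from $b\ge b_*$. On that range,

$$\log\frac e{Q(b)}\ge\max\Big\{1,\;t^2-\log\frac2\alpha\Big\}\ge\frac{t^2}{1+\log(2/\alpha)}\ge\frac{\alpha t^2}2 .$$

Hence $\partial_\tau A_\tau\le-c\alpha^2t^2$ whenever $A_\tau\ge0.975\gamma$. Since $A_0\le\gamma$, it follows that

$$A_\tau\le\max\{0.975\gamma,\;\gamma-c\alpha^2t^2\tau\}.$$

Finally, $\gamma\ge\alpha$ and $\tau\ge1-\rho$. ∎

### C. Proof of Lemma 3

Write $w=\rho u+sv$ with $\rho^2+s^2=1$, and put $z=v\cdot x$. The hypotheses give

$$\rho\ge0,\qquad\sigma^2/8\le1-\rho\le\sigma^2/2,\qquad\sigma/3\le s\le\sigma .$$

The angle between $u$ and $w$ is at most $2\sigma$.

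*Fine scales.* The Hermite tensors satisfy $\mathbb E\langle\mathbf H_j,M\rangle^2=\|M\|_F^2$ for symmetric $M$ on $u^\perp$, and different degrees are orthogonal. Bessel's inequality thus gives $\|B_{\rm H}\|_F^2\le\mathbb EY^2/p=1$. With (15), this proves $\|B\|_F\le C$.

For the lower bound, define

$$F(a,z)=G_w(\rho a+sz)-szG_u'(a),\qquad F^\circ(a,z)=F(a,z)-\mathbb E_\xi F(a,\xi).$$

Apply Lemma 2 to $f_u$ with $\gamma=\mathrm{OPT}$. Since $\sigma^2t^2\le\Lambda^2\lesssim1/\alpha$, it gives $\mathrm{OPT}-A(f_u^\rho)\ge c\alpha^2\sigma^2t^2$. On the other hand, Lemma 1 with $f=f_w$ and $\tilde f=f_u^\rho$ gives

$$\mathrm{OPT}-A(f_u^\rho)\le\mathbb E_+\big[G_w(\rho a+sz)-G_w(\rho a+s\xi)\big].$$

Combining the two,

$$c\alpha^2\sigma^2t^2\le s\,g(u)\cdot v+\mathbb E_+F^\circ .\tag{21}$$

Expand $F=\sum_{i,j\ge0}F_{ij}H_i(a)H_j(z)$. Then $F^\circ$ consists of the terms with $j\ge1$. We have

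$$\partial_zF=s\big(G_w'(w\cdot x)-G_u'(a)\big),\qquad\partial_aF=\rho G_w'(w\cdot x)-szG_u''(a).$$

By (17) and (13),

$$\|F^\circ\|_2^2\le\sum jF_{ij}^2=\|\partial_zF\|_2^2\lesssim\sigma^4t^4p,\qquad\sum iF_{ij}^2=\|\partial_aF\|_2^2\lesssim t^4p .\tag{22}$$

As $K\ge k/\sigma^4$, the coefficients with $j>k$ or $i>K$ have squared sum $O(\sigma^4t^4p/k)$.

Let $Y_{ij}=p^{-1/2}\,\mathbb E[YH_i(a)H_j(z)]$, so that $\sum Y_{ij}^2\le1$. For the indices in (6), $Y_{ij}=\langle B_{ij},v^{\otimes j}\rangle$, and these values have squared sum at most $\|B_{\rm H}^\top v\|^2$. Apply Cauchy–Schwarz separately to these indices and to the rest:

$$\mathbb E_+F^\circ=p^{-1/2}\sum_{i\ge0,\,j\ge1}F_{ij}Y_{ij}\lesssim\sigma^2t^2\big(\|B_{\rm H}^\top v\|+k^{-1/2}\big).$$

Dividing (21) by $\sigma^2t^2$ now gives $\alpha^2\lesssim\|B^\top v\|+k^{-1/2}$. The choice of $k$ proves (11).

*Coarse scales.* Here $t^2>\Lambda^2/2$, and $\log(e\alpha/(2p))=t^2-\log(2/\alpha)$. If the constant in $\Lambda$ is large, then $2p/\alpha<1/2$, and (2) gives $b_1\ge t/2\ge1$. Put

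$$r=\sigma b_1\ge\Lambda/2,\qquad b_2=(1-\sigma^2)b_1,\qquad L_\alpha=Q^{-1}(\alpha^2/16)\lesssim\alpha^{-1/2}.$$

The same choice of $\Lambda$ ensures $r\ge12L_\alpha$ and $r^2\ge256/\alpha$.

Below the threshold $b_1$, the precision is at most $p/Q(b_1)=\alpha/2$. Since $\mathrm{AP}(w)\ge\alpha$, it follows that $\Pr_+(w\cdot x\ge b_1)\ge\alpha/2$. Let $z'=\rho z-sa$, which is independent of $w\cdot x$ under the Gaussian law. Then

$$\Pr\nolimits_+(w\cdot x\ge b_1,\ |z'|>L_\alpha)\le2Q(b_1)Q(L_\alpha)/p=\alpha/4 .$$

So with $\Pr_+$-probability at least $\alpha/4$, we have $w\cdot x\ge b_1$ and $|z'|\le L_\alpha$. On this event,

$$a=\rho\,w\cdot x-sz'\ge b_2,\qquad z=s\,w\cdot x+\rho z'\ge r/4 .$$

Therefore $v^\top\Sigma_+v\ge v^\top\Sigma v\ge\alpha r^2/64-2\ge\alpha r^2/128$. This gives $\|B^\top v\|^2\ge\alpha/128$.

For the Frobenius bound, let $\Pi$ project onto the positive eigenspace of $\Sigma$, let $\ell$ be its rank, and put $X=\|\Pi x\|^2-2\ell$. Under the Gaussian law, $X$ is independent of $a$, and $\mathbb Ee^{X/4}=(2/e)^{\ell/2}\le1$. Take $\lambda=4\log(Q(b_2)/p)\ge0$. From $X\le\lambda+4e^{(X-\lambda)/4}$ we get

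$$\operatorname{tr}\Sigma_+=\mathbb E_+[\mathbf I(a\ge b_2)X]\le\lambda+4 .$$

Finally, $\log(Q(b_2)/Q(b_1))=\int_{b_2}^{b_1}h\le\sigma^2b_1(1+b_1)\le2r^2$. Hence $\operatorname{tr}\Sigma_+\le8r^2+4\log(2/\alpha)+4\le9r^2$, and $\|B\|_F\le3$. ∎

### D. Proof of Theorem 1

*Estimating $B$.* The recall $S=QR_u/p$ is at most $\min\{1,Q/p\}$, and $\mathbb E(\hat S-S)^2\le S/n$. Using (2) and the substitution $q=Q(b)$,

$$\mathbb E\|h(\hat R-R_u)\|_2^2\lesssim\int_0^1\min\Big\{1,\frac p{nq},\frac{p^2}{nq^2}\Big\}\log\frac eq\,dq\lesssim\frac{pt^2\log^2(en)}n .$$

Given $\hat R$, the bias of $\hat g$ in any unit direction is at most $\|h(\hat R-R_u)\|_2/\sqrt p$. Its total variance is at most $d\|h\hat R\|_2^2/(pn)$. With (13), these bounds give

$$\mathbb E\|\hat g-g(u)\|^2\lesssim t^2\,\frac{d+\log^2(en)}n .\tag{23}$$

For the other estimates, $\mathbb E\|\mathbf H_j\|_F^2\le d^j$ and (12) give

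$$\mathbb E\|\hat B_{\rm H}-B_{\rm H}\|_F^2\le\frac{(K+1)kd^k}n,\qquad\mathbb E\|\hat\Sigma-\Sigma\|_F^2\lesssim\frac{d^2t^4}n .$$

Taking the positive semidefinite part is nonexpansive in Frobenius norm. For positive semidefinite $M,M'$, the Powers–Størmer inequality gives $\|M^{1/2}-M'^{1/2}\|_F^2\le\sqrt d\,\|M-M'\|_F$.

Let $T$ be the first index with $\sigma_T\le c\sqrt\epsilon/t$. All scales used then have $K\lesssim kt^4/\epsilon^2$. By Markov's inequality, a batch size $n=(dt/\epsilon)^{O(\alpha^{-4})}$ makes $\|\hat B-B\|_F$ at most half the lower bound in (11), with probability at least $0.9$. On that event, whenever Lemma 3 applies,

$$\|\hat B^\top v\|/\|\hat B\|_F\ge\kappa,\qquad\kappa=c\alpha^2\le1 .$$

Set $\eta=\kappa/48$. Then $T=O(\alpha^{-4}\log(2t/\epsilon))$.

*One step.* Fix a maximizer $w$, and suppose $\|u-w\|\le\sigma=\sigma_i$. Since $\zeta\perp u$, the vector $u+\eta\sigma\zeta$ has norm at least one. Normalizing it is therefore a projection onto the unit ball, and does not increase its distance to $w$. Also $\mathbb E\|\zeta\|^2\le1$, so $\Pr(\|\zeta\|>4)\le1/16$.

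If $\|u-w\|<\sigma/2$ and $\|\zeta\|\le4$, the new distance is at most $(1/2+4\eta)\sigma\le\sigma_{i+1}$.

If $\|u-w\|\ge\sigma/2$, Lemma 3 applies. Given an accurate $\hat B$, the variable $\zeta\cdot v$ is centered Gaussian with standard deviation at least $\kappa$. Thus $\zeta\cdot v\ge\kappa$ and $\|\zeta\|\le4$ hold together with probability at least $0.9\,(Q(1)-1/16)>1/13$. In that case,

$$\|u+\eta\sigma\zeta-w\|^2\le\sigma^2-2\eta\sigma s\kappa+16\eta^2\sigma^2\le(1-16\eta^2)\sigma^2=\sigma_{i+1}^2 .$$

In both cases the invariant $\|u-w\|\le\sigma_i$ survives the step with conditional probability at least $1/13$.

*Restarts and selection.* The invariant holds initially with probability $1/2$. With probability at least $1-e^{-5}$, one of the $J=10\cdot13^T$ runs therefore ends within $\sigma_T$ of $w$. By (15), that candidate has AP at least $\mathrm{OPT}-\epsilon/2$.

The Dvoretzky–Kiefer–Wolfowitz inequality [29] states that $\Pr(\sup|\hat S-S|>\nu)\le2e^{-2n\nu^2}$. So $n\ge C\nu^{-2}\log J$ ensures $\sup|\hat S-S|\le\nu$ for all candidates with probability at least $0.99$. Then

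$$\|\hat R-R_u\|_2^2\le\int_0^1\min\{1,p\nu/q\}^2\,dq\le2p\nu ,$$

and (9) gives $|\widehat{\mathrm{AP}}-\mathrm{AP}|\le2\sqrt\nu+\nu$. With $\nu=(\epsilon/12)^2$, the selection loses at most $\epsilon/2$.

The quantities $J,T,n$ and the size of $B$ are all $(dt/\epsilon)^{O(\alpha^{-4})}$, which gives the stated cost. ∎

### E. Proof of Theorem 2

*Part (a).* Write $c_0=\beta^2$. We choose $c_1$ small first, and then $\beta$ small in terms of $c_1$. Let $w$ be a maximizer, $W=\{w\cdot x\ge b_0\}$ and $h_0=h(b_0)$. Since $p\le1/2$, we have $b_0\ge0$, and (2) gives $ct\le h_0\le Ct$.

Let $\omega=\Pr_+(x\notin W)$. As $\Pr(W)=p$, the set $W$ contains negative mass $\omega p$. Every positive outside $W$ thus has precision at most $1/(1+\omega)$. Hence $\omega^2/2\le1-\mathrm{OPT}\le\beta^2$, and

$$\mathbb E|Y-\mathbf I_W|=2\omega p\le3\beta p .\tag{24}$$

We have $\mathbb E[\mathbf I_Wx]=ph_0w$. By Cauchy–Schwarz in each direction, (12) and (24) give $\|\mathbb E_+x-h_0w\|\lesssim\sqrt\beta\,t$. So if the empirical mean has error at most $\sqrt\beta$, Step 2 gives $\|u-w\|\le1/4$.

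*Step 3 halves the distance.* Suppose $\|u-w\|\le\sigma\le1/4$ and $\sigma t>c_1$. Write $w=\rho u+sv$, and define $z'$ as in Appendix C. Set

$$L=Q^{-1}(\beta),\qquad U=\{a\ge(1-\sigma^2)b_0-\sigma L\},\qquad\mu=\mathbb E_+[\mathbf I_Ux_\perp].$$

Then

$$p(\mu-h_0sv)=\mathbb E[(Y-\mathbf I_W)\mathbf I_Ux_\perp]-\mathbb E[\mathbf I_{W\setminus U}\,x_\perp].$$

We bound both terms in an arbitrary unit direction $v'\perp u$.

For the first, $v'\cdot x$ is independent of $U$, and $\mathbb E(|v'\cdot x|-\lambda)_+\le e^{-\lambda^2/2}$ for $\lambda\ge0$. So this term is at most $3\beta p\lambda+\Pr(U)e^{-\lambda^2/2}$. Choose $\lambda^2=2\log(\Pr(U)/(\beta p))$. Since $\log(\Pr(U)/p)\le h_0(\sigma^2b_0+\sigma L)$, we have $\lambda\lesssim\sigma t+\sqrt{\log(1/\beta)}$. The first term is therefore $O(p\sqrt\beta\,(1+\sigma t))$.

For the second, $W\setminus U\subseteq W\cap\{z'>L\}$, which has probability $\beta p$. Also $|v'\cdot w|\le\sigma$, so $\mathbb E[\mathbf I_W(v'\cdot x)^2]\lesssim p(1+\sigma^2t^2)$. Cauchy–Schwarz gives the same bound as for the first term.

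Thus, if $\|\hat\mu-\mu\|\le\sqrt\beta$, the new distance is at most

$$\sigma^2/2+C\sqrt\beta\,(\sigma+1/t)\le\sigma/2$$

for small $\beta$. Step 3 ends after $O(\log(2t))$ iterations with $\|u-w\|\le c_1/t$.

*Step 4 contracts.* Let $0<\delta=\|u-w\|\le c_1/t$. Use (21) and (22) with $\sigma=\delta$ and $\alpha=1/2$. The function $F^\circ$ is orthogonal to all functions of $a$, so

$$\mathbb E_+F^\circ\le p^{-1}\|Y-\mathbf I(a\ge b_0)\|_2\,\|F^\circ\|_2 .$$

Applying (16) to the labels $\mathbf I_W$, and using continuity in the threshold, gives $\Pr(W\triangle\{a\ge b_0\})\lesssim\delta\varphi(b_0)\lesssim c_1p$. With (24), we obtain $\mathbb E_+F^\circ\lesssim\sqrt{\beta+c_1}\,\delta^2t^2$. For small $c_1$ and $\beta$, (21) now yields

$$g(u)\cdot(w-u)\ge c\,t^2\delta^2 .$$

Together with $\|g(u)\|\lesssim t^2\delta$ from (15), this shows that for a small constant $\eta$ the next distance is at most

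$$(1-c)\delta+\eta\|\hat g-g(u)\|/t^2 .$$

The same bound holds when $\delta=0$, since $g(w)=0$.

Suppose every gradient error is at most $c't\sqrt\epsilon$, for a sufficiently small constant $c'$. Then the iterates stay within $c_1/t$ of $w$. After $T=O(\log(2/\epsilon))$ steps, (15) gives $\mathrm{OPT}-\mathrm{AP}(u)\le\epsilon$.

By (12), the empirical means have mean squared error $O(dt^2/n)$. With (23), Markov's inequality and a union bound over the $O(\log(2t/\epsilon))$ estimates, a batch size $n=\tilde O(d/\epsilon)$ meets all accuracy requirements with probability at least $0.9$. Each estimate takes time $O(nd+n\log n)$.

*Part (b).* We use Assouad's method [30]. Let $\psi$ be zero below a point $b'$, increase linearly to $\pi/2$ on $[b',b'+c_2/t]$, and stay constant afterwards. Choose $b'$ so that $f=\sin^2\psi$ is a profile. This interval contains $b_0$, so by (2) its Gaussian mass is $O(c_2p)$. Above it the precision is one. For a small constant $c_2$, we thus have

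$$A(f)\ge\max\{1-c_0,1/2\}\ge2p,\qquad\|\psi'\|_2^2\lesssim pt^2 .$$

Let $D_w$ be the distribution with $\Pr(y=1\mid x)=f(w\cdot x)$. Under $D_w$, a unit vector $u$ has profile $f^{u\cdot w}$. If $u\cdot w<0$, this profile is nonincreasing and $\mathrm{AP}(u)\le p$. Otherwise Lemma 2 applies with $\gamma=A(f)$ and $\alpha=1/2$. In both cases,

$$\mathrm{OPT}-\mathrm{AP}(u)\ge c\min\{1,t^2\|u-w\|^2\}.\tag{25}$$

The map $\psi\mapsto(\sin\psi,\cos\psi)$ is $1$-Lipschitz. Integrating along the arc from $w$ to $w'$, as in Appendix A, bounds the squared Hellinger distance between $D_w$ and $D_{w'}$ by

$$\|\psi(w\cdot x)-\psi(w'\cdot x)\|_2^2\lesssim pt^2\|w-w'\|^2 .$$

Choose the first $d-1$ coordinates of $w$ independently and uniformly from $\{\pm\lambda\}$, and take the last coordinate positive. Here $(d-1)\lambda^2=C_1\epsilon/t^2$ for a large constant $C_1$, which is less than one when $\epsilon\le c$.

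With at most $cd/(p\epsilon)$ examples, changing one sign changes the law of the sample by at most $0.1$ in total variation. So each coordinate of the output has the wrong sign with probability at least $0.45$. With probability greater than $1/4$, at least a quarter of the $d-1$ signs are then wrong. On that event $t^2\|u-w\|^2\ge C_1\epsilon/4$, and (25) makes the error exceed $\epsilon$. ∎

### F. Proof of Theorem 3

*Hiding a direction.* We follow the method of [26]. Write $x=(a,x')$ with $x'\in\mathbb R^{d-1}$, and put $\ell=8k+1$. Let $|\chi|,|q|\le1$, with $q$ orthogonal in Gaussian $L^2$ to all polynomials of degree below $\ell$. Define distributions by their conditional probabilities of a positive label:

$$D_0:\ f_0(a),\qquad D_v:\ f_0(a)+\Delta_v(x),\qquad\Delta_v(x)=\chi(a)\,q(v\cdot x').$$

Since $q$ has mean zero, they all have the same positive rate, and the scorer $a$ has profile $f_0$ under each of them.

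Random choice gives a set $\mathcal V$ of $e^{c\sqrt d}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. By Hermite expansion, $\|\Delta_v\|_2\le1$ and $|\mathbb E\Delta_v\Delta_{v'}|\le d^{-\ell/4}$ for distinct $v,v'\in\mathcal V$.

Suppose the expectation of a query differs between $D_v$ and $D_0$ by more than $d^{-k}$ for $M$ choices of $v$. Cauchy–Schwarz, applied to a signed sum of these $\Delta_v$, gives

$$M^2d^{-2k}\le4(M+M^2d^{-\ell/4}).$$

Hence $M\le8d^{2k}$ for large $d$.

Now fix the random seed of an algorithm making at most $e^{c\sqrt d/2}$ queries, and answer it according to $D_0$. For all but an $o(1)$ fraction of $v\in\mathcal V$, these answers are also valid for $D_v$. This remains true if we add one query that evaluates the output.

For (a) and (b), it therefore suffices to show two things. First, one query evaluates the metric. Second, some linear rule under $D_v$ beats every rule under $D_0$ by a margin independent of $d$.

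A bounded nonconstant function $\Psi$ has positive Gaussian $L^1$ distance from the polynomials of degree below $\ell$. By Hahn–Banach, we can thus choose $q$ as above with $\mathbb E[q\Psi]>0$. Below, $z=v\cdot x'$.

*(a) Error rate.* The error of a classifier is one query. Let $f_0$ equal $0$ below an interval $[b'-\lambda,b'+\lambda]$, equal $1/2$ on it, and equal $1$ above it. Choose $b'$ and $\lambda>0$ so that the positive rate is $p$ and the interval has mass at most $\beta p$. Then $A(f_0)\ge1-\beta$.

Choose $q$ with $\delta=\mathbb E[q(z)\mathbf I(z\ge0)]>0$, and set $\chi=\frac12\mathbf I(|a-b'|\le\delta s)$ with $0<s\le\lambda$. Consider the halfspace $a+sz\ge b'$. Under $D_0$, its error exceeds the Bayes error by at most $2Q(\lambda/s)=o(s)$.

For $|a-b'|\le\delta s$, we have $\mathbb E_z[q(z)\mathbf I(a+sz\ge b')]\ge\delta-\delta\varphi(0)\ge\delta/2$. Passing to $D_v$ therefore lowers the error of this halfspace by at least

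$$\frac\delta2\Pr(|a-b'|\le\delta s)=\Omega(s).$$

A small fixed $s$ gives the required margin.

*(b) AUROC.* For any scorer, let $U(x)$ be the probability that an independent Gaussian point scores below $x$, with ties counted as one half. Then $\mathbb EU=1/2$ and

$$\mathbb E_+U=p/2+(1-p)\,\mathrm{AUROC}.$$

So the query $YU(x)$ evaluates AUROC.

Choose $b'$ with $Q(b')=(1-\beta)p$, and put $\lambda=\beta p/(1-Q(b'))$. Let $f_0=1$ for $a\ge b'$ and $f_0=\lambda$ otherwise, and let $\chi=\lambda\mathbf I(a<b')$. Again $A(f_0)\ge1-\beta$. Under $D_0$, every scorer satisfies

$$\mathbb E_+U\le1-\beta+\frac{\lambda}{2p},$$

and the right side tends to $1-\beta/2$ as $p\to0$.

Let $\Phi=1-Q$, and choose $q$ with $\delta=\mathbb E[q(z)\Phi(z/\sqrt3)]>0$. The linear scorer $a+z$ has $U=\Phi((a+z)/\sqrt2)$, whose average over $a$ is $\Phi(z/\sqrt3)$. Under $D_v$, its value of $\mathbb E_+U$ therefore tends to $1-\beta/2+\beta\delta$. This gives the margin for all sufficiently small $p$.

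*(c) AP without Assumption 2.* Take $f_0\equiv p$ and $\chi\equiv1$, so that $f=p+q$ is the profile of the hidden direction. Let $u$ be the unit vector output under the $D_0$ answers. The Cauchy–Schwarz argument above shows that $\rho=u\cdot(0,v)$ satisfies $|\rho|\le2d^{-1/8}$ for all but at most $d^{1/4}$ vectors $v\in\mathcal V$. For the remaining $v$, we have $\mathrm{AP}(u)=A(f^\rho)\to p$ as $d\to\infty$. It therefore suffices to construct a profile with $A(f)>p$ that meets the stated promise.

For $p=1/2$, take any nonzero admissible $q$ with $|q|\le1/2$. By (9), $A$ is strictly convex, so one of the profiles $1/2\pm q$ has $A(f)>1/2$.

For the second claim, let $b'$ be large, put $p=Q(b')/2$, and set

$$f(z)=p+\tfrac12(b')^{-\ell}\,\mathbf I(z\ge b')-p\,P(z)\,\mathbf I(|z|\le1).$$

Here $P$ is the polynomial of degree below $\ell$ that makes $f-p$ orthogonal to all such polynomials. The Gaussian moments of the middle term of orders below $\ell$ are $O_\ell(p/b')$. The Gram matrix determining $P$ is invertible and independent of $b'$, so $\sup_{[-1,1]}|P|=O_\ell(1/b')$. Hence $f$ is a profile for large $b'$.

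At least a $(b')^{-\ell}$ fraction of the positives lie above $b'$, where the precision is at least $(b')^{-\ell}/2$. Therefore $A(f)\ge(b')^{-2\ell}/2\ge Q(b')=2p$ for large $b'$. ∎
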